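\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}} \def\F{\mathbb{F}} \def\P{\mathbb{P}} \def\R{\mathbb{R}}
\def\Ac{\mathcal{A}} \def\Cc{\mathcal{C}} \def\Ec{\mathcal{E}} \def\Fc{\mathcal{F}}
\def\Pc{\mathcal{P}} \def\Rc{\mathcal{R}} \def\Uc{\mathcal{U}} \def\Zc{\mathcal{Z}}
\def\d{\mathrm{d}} \def\e{\mathrm{e}} \def\eps{\varepsilon}
\def\hh{\mathfrak{h}} \def\Ds{\mathsf{D}} \def\Ks{\mathsf{K}}
\def\Hl{\mathbb{H}^2_{\mathrm{loc}}} \def\NE{\mathrm{NE}}

\title{Pollution regulation in a transmission network: short proofs,\\
and a counterexample to uniqueness of the equilibrium}
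\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i studied an independent system operator (ISO) who pays electricity producers for unobservable reductions of their emissions. Their two main theorems represent the admissible contracts by a forward equation, and derive the optimal contract from a Hamilton--Jacobi--Bellman equation. We give short proofs in their model: exponential utilities, compact sets of efforts and plans, continuous data, strictly convex effort costs, and a social cost of at most quadratic growth. The proofs use neither the dynamic programming principle nor the theory of backward SDEs. One assertion of these theorems cannot be kept: we exhibit a market with two producers in which the optimal contract has more than one Nash equilibrium. We therefore let the ISO designate the equilibrium to be played, and with this convention we prove all the other assertions.
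\end{abstract}

\section{Introduction}

A regulator who observes only the total pollution cannot reward each generator for its own abatement. It can make every payment depend on that total, and the generators then play a game. Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i \cite{HJP} formulated this problem in continuous time, for an ISO which also dispatches power through a network. Their solution consists of two theorems. The first \cite[Theorem 2.4]{HJP} represents the admissible contracts and their Nash equilibria. The second \cite[Theorem 2.9]{HJP} identifies the value of the ISO through a Hamilton--Jacobi--Bellman (HJB) equation, shows that it is continuously differentiable in space, and gives the optimal contract.\footnote{All references to \cite{HJP} are to the arXiv version of November 2021. We make no claim about later versions.}

\medskip
In \cite{HJP}, the first theorem is derived from a dynamic programming principle for each producer and an aggregation theorem for supermartingale systems. The second calls on a uniqueness theorem for viscosity solutions, an envelope theorem, a differentiability theorem for forward--backward SDEs, and the viscosity property of value functions. Here we need only It\^o's formula, Girsanov's theorem, the Brownian martingale representation theorem and the contraction principle. For the first theorem, we represent the payoff that a producer actually receives, so that no value process has to be built. A single identity then gives both directions. For the second, we find the space derivative of the solution as a fixed point. One smoothing by the heat kernel then gives the viscosity property, uniqueness and optimality.

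\medskip
\textbf{A necessary correction.} We do not prove the two theorems word for word, because they contain a false assertion. In \cite{HJP} a contract is admissible only if it has exactly one Nash equilibrium, and every contract given by the forward equation is claimed to have this property. The argument in \cite[Appendix B]{HJP} shows that each producer has only one best response at the proposed equilibrium, which does not rule out another equilibrium. Proposition \ref{prop:example} gives a market, satisfying all the assumptions of \cite{HJP}, in which even the optimal contract has a second one. We thus drop uniqueness from the definition of admissibility and let the ISO designate the equilibrium, as is customary in contract theory. With this one change, both theorems hold under Assumption \ref{ass}, which is weaker than the assumptions of \cite{HJP}. Their proofs do not depend on the example.

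\medskip
\textbf{Related literature.} The methods have classical origins. Contracts for agents with exponential utility were represented by Holmstr\"om and Milgrom \cite{HM} and by Sch\"attler and Sung \cite{SS}. Our proof of the first theorem is a multiplicative form of the deviation argument of Sannikov \cite{San}, applied to one producer at a time. The route through backward SDEs is that of Cvitani\'c, Possama\"i and Touzi \cite{CPT} and, for several agents, of \'Elie and Possama\"i \cite{EP}. Huang and Touzi \cite{HT} have recently simplified the problem of the principal, for a single agent, starting from the reduction of \cite{CPT} and using the well-posedness of backward SDEs. For the second theorem we borrow the mild solutions of Cannarsa and Da Prato \cite{CD} and Gozzi \cite{Go}, and verification by approximating classical solutions, which is reviewed by Gozzi and Russo \cite[Section 8]{GR}. Our contribution is to combine these ideas into a complete argument under the integrability and growth conditions of \cite{HJP}, and to settle the uniqueness claim.

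\medskip
Quadratic systems of backward SDEs are known to have several solutions in some cases, see Frei \cite{Fr}. The closest result to our example is that of Wang \cite{Wa}, who constructs bounded payoffs with several equilibria in a two-player game with quadratic costs and unconstrained efforts. In our example the efforts are bounded and the payoff is the optimal contract. The mechanism is a H\"older coupling between the two equations, which has no scalar analogue by a theorem of Jia \cite{Jia}. The device of keeping the noise tangent to a level set comes from stochastic viability and target problems, see \.{I}\c{s}eri and Zhang \cite{IZ} and the references there.

\medskip
Section \ref{sec:model} recalls the model and states the two theorems, and Section \ref{sec:example} presents the example. Appendix \ref{ap:model} contains the weak formulation. The theorems are proved in Appendices \ref{ap:contracts} and \ref{ap:iso}, and the example is treated in Appendix \ref{ap:example}.

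\medskip
\textbf{Notations:} $\Ec(X):=\exp(X-\langle X\rangle/2)$ for a continuous local martingale $X$ starting from $0$. The space $\Hl$ consists of the predictable processes $Z$ with $\int_0^T|Z_s|^2\d s<\infty$ a.s. Controls which agree $\d s\otimes\d\P$--a.e.\ are identified, and $a^{-i}$ is the vector $a$ without its $i$-th coordinate. The letter $\tau$ stands for a stopping time with values in $[0,T]$, and $C$ for a finite constant which may change from line to line.

\section{The model}\label{sec:model}

We recall the setting of \cite{HJP}. The constants $T$, $\sigma$, $\rho$ are positive, and $i$ ranges over $\{1,\dots,N\}$.

\medskip
{\bf $\bullet$ The network.} A plan $(q,\phi)$ lists the productions $q^i\in[0,Q^i]$ at the nodes and the flows $\phi^e\in[\underline\phi^e,\overline\phi^e]$ on the finitely many lines. It is feasible if it meets each demand $D_i$ after losses, that is
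\[
D_i=q^i+\sum_{e\ni i}\Big(\mathrm{sgn}(e,i)\phi^e-\frac{r_e}{2}(\phi^e)^2\Big),
\]
where $r_e$ is the resistance of $e$, and $\mathrm{sgn}(e,i)$ is $1$ if $e$ enters $i$ and $-1$ otherwise. The feasible plans form a compact set $\hat P$, and we use nothing else about the network. Let $\Pc$ be the set of predictable $\hat P$-valued processes, the filtration $\F$ being that of the pollution $L$.

\medskip
{\bf $\bullet$ Pollution and efforts.} Producer $i$ chooses $a^i$ in the set $\Ac_i$ of predictable $A_i$-valued processes. A joint effort $a\in\Ac:=\prod_i\Ac_i$ induces a measure $\P^a$, with expectation $\E^a$ and Brownian motion $W^a$, such that
\[
\d L_t=b(q_t,a_t)\d t+\sigma\d W^a_t,\qquad b(q,a):=\sum_{i=1}^N(1-a^i)p_i(q^i).
\]
These measures are constructed from a reference measure $\P$ in Appendix \ref{ap:model}.

\medskip
{\bf $\bullet$ Contracts and the game.} Put $\Uc_A(x):=-\e^{-\rho x}$. Let $\Rc$ be the set of $\Fc_T$-measurable $\R^N$-valued variables $\xi$ such that $\E|\Uc_A(\xi^i)|^p<\infty$ for all $i$ and some $p>1$. Under a contract $(q,\phi,\xi)\in\Pc\times\Rc$, producer $i$ receives
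\[
U_0^i(a):=\E^a\bigg[\Uc_A\bigg(\xi^i-\int_0^T\big(h_i(a^i_s)+c_i(q^i_s)\big)\d s\bigg)\bigg].
\]
Let $V_0^i(a^{-i})$ be the supremum of this quantity over $a^i\in\Ac_i$. The set $\NE(q,\phi,\xi)$ of Nash equilibria consists of the $a\in\Ac$ with $U_0^i(a)=V_0^i(a^{-i})$ for all $i$. An equilibrium is \emph{acceptable} if $U^i_0(a)\geq R_0^i$ for all $i$, where the reservation utilities $R_0^i<0$ are given.

\medskip
{\bf $\bullet$ The social cost.} Let $\Cc$ be the set of contracts having an acceptable equilibrium. Given a pollution target $\ell_0$, the ISO solves
\begin{equation}\label{eq:ISO}
V_0:=\inf\E^a\bigg[\int_0^T\Big(\sum_{i=1}^Nc_i(q^i_s)+\Lambda(L_s-\ell_0)\Big)\d s+\sum_{i=1}^N\xi^i\bigg],
\end{equation}
where the infimum is over $(q,\phi,\xi)\in\Cc$ and its acceptable equilibria $a$. The definition in \cite{HJP} uses instead the subset $\Cc_1\subset\Cc$ of contracts with exactly one equilibrium.

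\begin{assumption}\label{ass}
The set $\hat P$ is non-empty and compact, and each $A_i\subset[0,1]$ is a non-empty closed interval. The functions $c_i,p_i:\R_+\to\R_+$ and $h_i:A_i\to\R_+$ are continuous, and $h_i$ is strictly convex. The function $\Lambda:\R\to\R$ is continuous, with $|\Lambda(x)|\leq C(1+x^2)$.
\end{assumption}

In \cite{HJP} it is also assumed that $c_i$, $p_i$, $h_i$ are increasing and that $\Lambda$ is non-negative and $C^1$. We write $\bar b$ for the maximum of $b$ over feasible productions and efforts.

\subsection{Nash equilibria and admissible contracts}

For $z\in\R^N$, let $a^{\star,i}(q,z)$ be the minimiser over $x\in A_i$ of
\[
\hh^i(q,z,x):=h_i(x)-z^i(1-x)p_i(q^i).
\]
It is unique by strict convexity, and therefore continuous in $(q,z)$ by compactness of $A_i$. For $(q,\phi)\in\Pc$, $y\in\R^N$ and an $\R^N$-valued $Z\in\Hl$, define
\begin{gather*}
f^i(q,z):=h_i\big(a^{\star,i}(q,z)\big)+c_i(q^i)-z^ib\big(q,a^\star(q,z)\big)+\frac{\rho\sigma^2}{2}(z^i)^2,\\
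Y^{y,q,Z}_t:=y+\int_0^tf(q_s,Z_s)\d s+\int_0^tZ_s\d L_s.
\end{gather*}
As in \cite{HJP}, $\Zc$ is the set of $Z$ such that $\sup_\tau\E|\Uc_A(Y_\tau^{0,q,Z,i})|^p<\infty$ for all $i$ and some $p>1$. It does not depend on $q$, see Remark \ref{rem:Z}. Our first theorem is the corrected form of \cite[Theorem 2.4]{HJP}.

\begin{theorem}\label{th:contracts}
Let Assumption \ref{ass} hold. For $(q,\phi)\in\Pc$, $a\in\Ac$ and a random vector $\xi$, the following are equivalent:

\smallskip
$(a)$ $\xi\in\Rc$ and $a\in\NE(q,\phi,\xi)$;

\smallskip
$(b)$ $\xi=Y_T^{y,q,Z}$ and $a=a^\star(q,Z)$ for some $(y,Z)\in\R^N\times\Zc$.

\smallskip\noindent
In this case $V_0^i(a^{-i})=\Uc_A(y^i)$, and $a^i$ is the only best response to $a^{-i}$, for every $i$. In particular
\[
\Cc=\big\{(q,\phi,Y_T^{y,q,Z}):(q,\phi,Z,y)\in\Pc\times\Zc\times\R^N,\ \Uc_A(y^i)\geq R_0^i\text{ for all }i\big\}.
\]
\end{theorem}

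\subsection{The optimal contract}

For $\nu=(z,q,\phi)\in\R^N\times\hat P$ and $\alpha\in\R$, set
\[
\kappa(\nu):=\sum_{i=1}^N\Big(h_i\big(a^{\star,i}(q,z)\big)+\frac{\rho\sigma^2}{2}(z^i)^2+2c_i(q^i)\Big),\qquad
g(\alpha,\nu):=\alpha\, b\big(q,a^\star(q,z)\big)+\kappa(\nu).
\]
The reduced problem of the ISO, whose controls are the processes $\nu=(Z,q,\phi)\in\Zc\times\Pc$, is
\begin{equation}\label{eq:reduced}
\hat V_0:=\inf_{\nu}J(\nu),\qquad J(\nu):=\E^{a^\star(q,Z)}\bigg[\int_0^T\big(\kappa(\nu_s)+\Lambda(L_s-\ell_0)\big)\d s\bigg].
\end{equation}

\begin{proposition}\label{prop:reduction}
Under Assumption \ref{ass}, the cost in \eqref{eq:ISO} of the contract $(q,\phi,Y_T^{y,q,Z})$, with $Z\in\Zc$ and the equilibrium $a^\star(q,Z)$, is $J(Z,q,\phi)+\sum_iy^i\in(-\infty,\infty]$. Hence $V_0=\hat V_0+\sum_iy_0^i$, where $y_0^i:=-\frac1\rho\log(-R_0^i)$.
\end{proposition}

The function $g$ is continuous, and coercive in $z$. Thus $H(\alpha):=\min_\nu g(\alpha,\nu)$ is attained, and a Borel selection of minimisers exists, for instance the lexicographically smallest one. Since $0\leq b\leq\bar b$, the function $H$ is $\bar b$-Lipschitz. The HJB equation is
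\begin{equation}\label{eq:HJB}
\mathcal{H}[v]:=v_t+\frac{\sigma^2}{2}v_{\ell\ell}+H(v_\ell)+\Lambda(\ell-\ell_0)=0\ \text{ on }[0,T)\times\R,\qquad v(T,\cdot)=0.
\end{equation}
A viscosity solution is a continuous function $v$ on $[0,T]\times\R$, null at time $T$, such that for every $\psi\in C^{1,2}$ we have $\mathcal H[\psi]\geq0$ at the local maxima, and $\mathcal H[\psi]\leq0$ at the local minima, of $v-\psi$ in $[0,T)\times\R$. Our second theorem corresponds to \cite[Theorem 2.9]{HJP}.

\begin{theorem}\label{th:iso}
Let Assumption \ref{ass} hold.

\smallskip
$(i)$ Equation \eqref{eq:HJB} has exactly one viscosity solution $v$ with polynomial growth. The derivative $v_\ell$ exists and is continuous on $[0,T]\times\R$, and $\hat V_0=v(0,L_0)$.

\smallskip
$(ii)$ For any Borel selection $\nu^\star(\alpha)$ of minimisers of $g(\alpha,\cdot)$, the control $(Z^\star_s,q^\star_s,\phi^\star_s):=\nu^\star(v_\ell(s,L_s))$ belongs to $\Zc\times\Pc$ and is optimal for \eqref{eq:reduced}. Conversely, every optimal control minimises $g(v_\ell(s,L_s),\cdot)$, $\d s\otimes\d\P$--a.e.

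\smallskip
$(iii)$ The contract $(q^\star,\phi^\star,\xi^\star)$, with the designated equilibrium $a^\star(q^\star,Z^\star)$, is optimal for \eqref{eq:ISO}, where
\[
\xi^\star:=y_0+\int_0^Tf(q^\star_s,Z^\star_s)\d s+\int_0^TZ^\star_s\d L_s.
\]
\end{theorem}

\begin{remark}
Since $\Cc_1\subset\Cc$, no contract admissible in the sense of {\rm\cite{HJP}} costs less than $(q^\star,\phi^\star,\xi^\star)$. The latter is therefore optimal in $\Cc_1$ whenever it belongs to $\Cc_1$, which is always the case if $N=1$. Taking for $\hat P$ a single point gives the result for fixed plans {\rm\cite[Theorem 3.1]{HJP}}, with the same convention on equilibria.
\end{remark}

\section{An optimal contract with two equilibria}\label{sec:example}

Take $N=2$, $T=\sigma=\rho=\ell_0=1$, $R_0^i=-1$, $D_i=Q^i=1$ and one line of zero capacity, so that $q=(1,1)$ is the only feasible production. Let $A_i=[0,1]$, and
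\begin{equation}\label{eq:data}
c_i(x)=p_i(x)=x,\qquad h_1(x)=x^2-\frac{x^3}{3},\qquad h_2(x)=\frac{x^2}{2},\qquad\Lambda(x)=x^2.
\end{equation}
These data satisfy all the assumptions of \cite{HJP}.

\begin{proposition}\label{prop:example}
In this market there is an initial pollution $L_0>0$ for which the contract of Theorem \ref{th:iso}$(iii)$, whatever the selection $\nu^\star$, has a Nash equilibrium other than $a^\star(q^\star,Z^\star)$. Both producers are strictly worse off in it.
\end{proposition}

Thus $(q^\star,\phi^\star,\xi^\star)\notin\Cc_1$, and neither theorem holds with $\Cc_1$ in place of $\Cc$. Adding a constant to the remunerations does not change the equilibria, so there are also contracts with two acceptable equilibria. The second equilibrium is a failure of coordination, in which each producer at times reduces its effort because the other is expected to do so.

\appendix

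\section{The weak formulation}\label{ap:model}

Under $\P$, let $W$ be a Brownian motion, $\F=(\Fc_t)_{t\in[0,T]}$ its completed filtration, and $L:=L_0+\sigma W$. Given $(q,\phi)\in\Pc$ and $a\in\Ac$, put $\beta_s:=b(q_s,a_s)/\sigma$ and
\[
\frac{\d\P^a}{\d\P}:=\Ec\Big(\int\beta\,\d W\Big)_T,\qquad W^a:=W-\int_0^\cdot\beta_s\d s.
\]
As $\beta$ is bounded, Girsanov's theorem makes $W^a$ a $\P^a$--Brownian motion. We use two standard facts.

\medskip
{\bf (F1)} Call a process $X$ \emph{$L^{1+}$-bounded} if $\sup_\tau\E|X_\tau|^p<\infty$ for some $p>1$. The density above and its inverse have moments of all orders. By H\"older's inequality, the notion is thus the same under $\P$ and under any $\P^a$, and likewise for a single random variable. An $L^{1+}$-bounded local martingale is a martingale, by uniform integrability.

\medskip
{\bf (F2)} If $\zeta>0$ is $\Fc_T$-measurable and $\P^a$-integrable, then $\E^a[\zeta|\Fc_t]=\E^a[\zeta]\,\Ec(\int\vartheta\,\d W^a)_t$ for some $\vartheta\in\Hl$. Indeed, every $(\P,\F)$-martingale is a constant plus a stochastic integral with respect to $W$ \cite[Chapter V, \S3]{RY}. The positive martingale $\E[\zeta\,\d\P^a/\d\P|\Fc_t]$ therefore equals $\E^a[\zeta]\,\Ec(\int\vartheta'\d W)_t$ for some $\vartheta'\in\Hl$. Dividing by $\Ec(\int\beta\,\d W)_t$ gives the claim, with $\vartheta=\vartheta'-\beta$.

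\section{Representation of the contracts}\label{ap:contracts}

\begin{proof}[Proof of Theorem \ref{th:contracts}]
Write $k^i_s(x):=h_i(x)+c_i(q_s^i)$, which is bounded. For any $a\in\Ac$, $y\in\R^N$ and $Z\in\Hl$, set
\begin{equation}\label{eq:Y}
Y^i_t:=y^i+\int_0^t\Big(k_s^i(a^i_s)+\frac{\rho\sigma^2}{2}(Z^i_s)^2\Big)\d s+\sigma\int_0^tZ_s^i\d W_s^a.
\end{equation}
If $a=a^\star(q,Z)$, then $Y=Y^{y,q,Z}$. Fix $i$, and let $\tilde a\in\Ac$ satisfy $\tilde a^{-i}=a^{-i}$. Substituting $\sigma\d W^a_s=\sigma\d W^{\tilde a}_s+(a^i_s-\tilde a^i_s)p_i(q^i_s)\d s$ in \eqref{eq:Y} gives
\begin{equation}\label{eq:key}
\Uc_A\bigg(Y_t^i-\int_0^tk_s^i(\tilde a^i_s)\d s\bigg)=\Uc_A(y^i)\,M_t\,\e^{\rho\Delta_t},
\end{equation}
where
\[
M:=\Ec\Big(-\rho\sigma\int Z^i\d W^{\tilde a}\Big),\qquad
\Delta_t:=\int_0^t\big(\hh^i(q_s,Z_s,\tilde a^i_s)-\hh^i(q_s,Z_s,a^i_s)\big)\d s.
\]
In particular, if $Y_T=\xi$, then
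\begin{equation}\label{eq:payoff}
U_0^i(\tilde a)=\Uc_A(y^i)\,\E^{\tilde a}\big[M_T\e^{\rho\Delta_T}\big].
\end{equation}

$(b)\Rightarrow(a)$. The process $\Uc_A(Y^i)$ is $L^{1+}$-bounded, so $\xi\in\Rc$. As $a^i$ minimises $\hh^i$, we have $\Delta\geq0$, and \eqref{eq:key} gives $M\leq C|\Uc_A(Y^i)|$. By (F1), $\E^{\tilde a}[M_T]=1$. Since $\Uc_A<0$, \eqref{eq:payoff} yields $U_0^i(\tilde a)\leq\Uc_A(y^i)$. Equality holds if and only if $\Delta_T=0$ a.s., that is $\tilde a^i=a^i$. So $a^i$ is the only best response to $a^{-i}$, and its value is $\Uc_A(y^i)$.

\medskip
$(a)\Rightarrow(b)$. For each $i$, (F1) and (F2) provide $y^i\in\R$ and $Z^i\in\Hl$ such that
\[
\E^a\bigg[\Uc_A\bigg(\xi^i-\int_0^Tk^i_s(a^i_s)\d s\bigg)\bigg|\Fc_t\bigg]=\Uc_A(y^i)\,\Ec\Big(-\rho\sigma\int Z^i\d W^a\Big)_t,
\]
and this martingale is $L^{1+}$-bounded by Jensen's inequality. Define $Y$ by \eqref{eq:Y}. Then \eqref{eq:key} with $\tilde a=a$ shows that $Y_T=\xi$, that $\Uc_A(Y^i)$ is $L^{1+}$-bounded, and that $U_0^i(a)=\Uc_A(y^i)$.

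Now let producer $i$ deviate to $\tilde a^i:=a^{\star,i}(q,Z)$, so that $\Delta_T\leq0$. As $a$ is an equilibrium and $M$ is a positive local martingale, \eqref{eq:payoff} gives
\[
1\leq\E^{\tilde a}\big[M_T\e^{\rho\Delta_T}\big]\leq\E^{\tilde a}[M_T]\leq1.
\]
Hence $\Delta_T=0$ a.s., that is $a^i=a^{\star,i}(q,Z)$. This holds for all $i$, so $Y=Y^{y,q,Z}$ and $Z\in\Zc$.

\medskip
The description of $\Cc$ follows, because $a$ is acceptable exactly when $\Uc_A(y^i)\geq R_0^i$ for all $i$.
\end{proof}

\begin{remark}\label{rem:Z}\rm
Let us check that $\Zc$ is the same for two plans $q$ and $q'$. Suppose that $Z$ is admissible for $q$, and put $a:=a^\star(q,Z)$ and $X:=-\rho\sigma\int Z^i\d W^a$. By \eqref{eq:key}, $\sup_\tau\E^a[\Ec(X)_\tau^p]<\infty$ for some $p>1$. Choose $\delta\in(0,1)$ with $r:=(1-\delta)p+\delta/2>1$. Since $|f^i(q,z)-f^i(q',z)|\leq C(1+|z^i|)$, Young's inequality gives
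\[
\big|\Uc_A(Y^{0,q',Z,i})\big|^r\leq C\,\Ec(X)^r\e^{\delta\langle X\rangle/8}=C\big(\Ec(X)^p\big)^{1-\delta}\Ec(X/2)^\delta.
\]
By H\"older's inequality and (F1), $Z$ is admissible for $q'$.
\end{remark}

\section{Solution of the problem of the ISO}\label{ap:iso}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Take $\tilde a=a=a^\star(q,Z)$ in \eqref{eq:key}. Then $M$ is a $\P^a$-martingale, and $\xi^i=y^i+\int_0^Tk^i_s(a^i_s)\d s-\frac1\rho\log M_T$. It suffices to show that
\[
\E^a[-\log M_T]=\frac{\rho^2\sigma^2}{2}\E^a\int_0^T(Z^i_s)^2\d s.
\]
This is clear if the right-hand side is finite. Otherwise, let $\tau_n$ be the first time at which $\int_0^\cdot(Z^i_s)^2\d s$ reaches $n$, capped at $T$. By Jensen's inequality
\[
\E^a[-\log M_T]\geq\E^a[-\log M_{\tau_n}]=\frac{\rho^2\sigma^2}{2}\E^a\int_0^{\tau_n}(Z^i_s)^2\d s\longrightarrow\infty.
\]
The formula for $V_0$ follows from Theorem \ref{th:contracts}, since $\Uc_A(y^i)\geq R_0^i$ means $y^i\geq y_0^i$.
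\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iso}]
Let $S_t\psi(\ell):=\E[\psi(\ell+\sigma W_t)]$ be the heat semigroup. If $\psi$ is continuous and $|\psi(\ell)|\leq1+\ell^2$, then $S_t\psi$ is smooth for $t>0$, and for $t\in(0,T+1]$
\begin{equation}\label{eq:heat}
|S_t\psi(\ell)|\leq C(1+\ell^2),\qquad
|\partial_\ell S_t\psi(\ell)|=\frac{|\E[\psi(\ell+\sigma W_t)W_t]|}{\sigma t}\leq\frac{C}{\sqrt t}(1+\ell^2).
\end{equation}

\emph{Step 1: construction of $v$.} Consider the Banach space of continuous functions $u$ on $[0,T]\times\R$ for which $\|u\|:=\sup\e^{-\lambda(T-t)}|u(t,\ell)|/(1+\ell^2)$ is finite. Put $F_u(t,\ell):=H(u(t,\ell))+\Lambda(\ell-\ell_0)$ and
\[
\Gamma u(t,\cdot):=\int_0^{T-t}\partial_\ell S_rF_u(t+r,\cdot)\,\d r.
\]
By \eqref{eq:heat} and dominated convergence, $\Gamma$ maps this space into itself, with Lipschitz constant at most $C\bar b\int_0^\infty r^{-1/2}\e^{-\lambda r}\d r$. For large $\lambda$ it has a fixed point $u$. Set $F:=F_u$ and
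\[
v(t,\cdot):=\int_t^TS_{s-t}F(s,\cdot)\,\d s.
\]
Then $v$ is continuous, has quadratic growth, vanishes at time $T$, and $v_\ell=\Gamma u=u$.

For $\eps\in(0,1]$, the function $v^\eps:=S_\eps v=\int_t^TS_{s-t+\eps}F(s,\cdot)\d s$ is of class $C^{1,2}$, with
\begin{equation}\label{eq:smooth}
v_t^\eps+\frac{\sigma^2}{2}v^\eps_{\ell\ell}=-S_\eps F,\qquad v^\eps_\ell=S_\eps u,\qquad v^\eps(T,\cdot)=0.
\end{equation}
The functions $S_\eps v$, $S_\eps u$, $S_\eps F$ are bounded by $C(1+\ell^2)$ and converge locally uniformly to $v$, $u$, $F$ as $\eps\to0$. Hence $\mathcal H[v^\eps]=H(S_\eps u)+\Lambda(\ell-\ell_0)-S_\eps F$ obeys the same bound and tends to $0$ locally uniformly. It follows that
\begin{equation}\label{eq:error}
\delta_\eps:=\eps+\sup_{t,\ell}\frac{|\mathcal H[v^\eps](t,\ell)|}{\cosh\ell}\longrightarrow0.
\end{equation}

\emph{Step 2: $v$ is the only viscosity solution with polynomial growth.} Suppose that $v-\psi$ has a local maximum, which we may take to be strict. Then $v^\eps-\psi$ has local maxima converging to it, and at these points $\mathcal H[\psi]\geq\mathcal H[v^\eps]$. By \eqref{eq:error}, $\mathcal H[\psi]\geq0$ at the limit point. Minima are treated in the same way, so $v$ is a viscosity solution.

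Let $\tilde v$ be any viscosity solution with polynomial growth. Put $\chi:=\e^{(1+\bar b+\sigma^2/2)(T-t)}\cosh\ell$ and $\psi:=v^\eps+\delta_\eps\chi$. As $H$ is $\bar b$-Lipschitz and $|\chi_\ell|\leq\chi=\chi_{\ell\ell}$,
\[
\mathcal H[\psi]\leq\mathcal H[v^\eps]-\delta_\eps\chi<0.
\]
So $\tilde v-\psi$ has no local maximum before time $T$. It tends to $-\infty$ as $|\ell|\to\infty$, so it attains its maximum at time $T$, where it is negative. Thus $\tilde v\leq v^\eps+\delta_\eps\chi$, and symmetrically $\tilde v\geq v^\eps-\delta_\eps\chi$. Letting $\eps\to0$ gives $\tilde v=v$.

\medskip
\emph{Step 3: verification.} Let $\nu=(Z,q,\phi)\in\Zc\times\Pc$ and $a:=a^\star(q,Z)$. Under $\P^a$ the drift of $L$ is bounded, so $\sup_s|L_s|$ has moments of all orders. It\^o's formula and \eqref{eq:smooth} give
\[
v^\eps(0,L_0)=\E^a\int_0^T\big(S_\eps F(s,L_s)-b(q_s,a_s)S_\eps u(s,L_s)\big)\d s.
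\]
Let $\eps\to0$ by dominated convergence, and subtract the result from $J(\nu)$. We obtain
\begin{equation}\label{eq:verif}
J(\nu)-v(0,L_0)=\E^a\int_0^T\big(g(u(s,L_s),\nu_s)-H(u(s,L_s))\big)\d s.
\end{equation}
The integrand is non-negative, and vanishes exactly when $\nu_s$ minimises $g(u(s,L_s),\cdot)$.

\medskip
\emph{Step 4: $Z^\star\in\Zc$.} Let $(z,q,\phi)$ minimise $g(\alpha,\cdot)$. Let $z':=-\alpha^{1/3}(1,\dots,1)$, with the real cube root, and put $a:=a^\star(q,z)$, $a':=a^\star(q,z')$. The inequality $\hh^i(q,z',a'^i)\leq\hh^i(q,z',a^i)$ gives $\alpha^{1/3}(a^i-a'^i)p_i(q^i)\leq C$. Multiplying by $|\alpha|^{2/3}$ and summing over $i$, we get $\alpha\big(b(q,a')-b(q,a)\big)\leq C|\alpha|^{2/3}$. Therefore $g(\alpha,z,q,\phi)\leq g(\alpha,z',q,\phi)$ implies
\[
|z|^2\leq C(1+|\alpha|^{2/3}).
\]
As $u$ has quadratic growth, $|Z^\star_s|^2\leq C(1+|L_s|^{4/3})$. Under $\P$ the variable $\sup_s|L_s|$ has Gaussian tails, so $I:=\int_0^T|Z_s^\star|^2\d s$ has exponential moments of all orders. Since $|f(q,z)|\leq C(1+|z|^2)$,
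\[
\big|\Uc_A(Y_\tau^{0,q^\star,Z^\star,i})\big|^2\leq\Ec\Big(-4\rho\sigma\int Z^{\star,i}\d W\Big)_\tau^{1/2}\e^{C(1+I)}.
\]
The Cauchy--Schwarz inequality bounds the expectation uniformly in $\tau$, so $Z^\star\in\Zc$.

\medskip
Steps 3 and 4 give $\hat V_0=v(0,L_0)$ and $(ii)$, and Steps 1 and 2 give the rest of $(i)$. Part $(iii)$ follows from $(ii)$, Theorem \ref{th:contracts} and Proposition \ref{prop:reduction}.
\end{proof}

\begin{remark}\rm
In \cite[Appendix C]{HJP}, the admissibility of $Z^\star$ is deduced from the boundedness of $v_\ell$. This boundedness can fail when $\Lambda$ is quadratic, as Step 1 below shows, which is why Step 4 above is needed.
\end{remark}

\section{Construction of the second equilibrium}\label{ap:example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
We look for a second representation of $\xi^\star$ of the form given in Theorem \ref{th:contracts}. We omit $q=(1,1)$ from the arguments of $a^\star$ and $f$, and write $\mathbf 1:=(1,1)$. Coordinates of $u$, $m$, $x$, $n$ are written as subscripts. Since $h_1'(x)=1-(1-x)^2$ and $h_2'(x)=x$,
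\[
1-a^{\star,1}(u-\mathbf 1)=\sqrt{u_1^+}\wedge1,\qquad1-a^{\star,2}(u-\mathbf 1)=u_2^+\wedge1,\qquad u\in\R^2.
\]

\emph{Step 1: choice of $L_0$.} Write $d_i:=1-a^{\star,i}(u-\mathbf 1)$. As $h_i'\leq1$, the value of $g(\alpha,\cdot)$ at $z=u-\mathbf 1$ exceeds its value at $z=-\mathbf 1$ by at least $\sum_i\big((\alpha-1)d_i+u_i^2/2-u_i\big)$. If $u_i<0$, then $d_i=0$ and the $i$-th term is positive. If $u_i>0$, then $u_i^2/2-u_i\geq-(u_i\wedge1)\geq-d_i$, so this term is at least $(\alpha-2)d_i$. Hence $z=-\mathbf 1$ is the only minimiser when $\alpha>2$.

The drift of $L$ and the cost $\kappa$ are non-negative. Jensen's inequality and Theorem \ref{th:iso}$(i)$ thus give $v(0,\ell)\geq(\ell-1)^2$ for $\ell\geq1$, so $v_\ell(0,\cdot)$ is unbounded above on $[1,\infty)$. Choose $L_0\geq1$ with $v_\ell(0,L_0)>2$. By continuity there is $\delta\in(0,1)$ such that $Z^\star_t=-\mathbf 1$ whenever $(t,L_t)$ lies in
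\[
\mathcal B:=[0,\delta]\times[L_0-\delta,L_0+\delta].
\]

\emph{Step 2: reduction to a steering problem.} For $j\neq i$ we have
\[
f^i(z)=\min_{x\in[0,1]}\hh^i(q,z,x)+1-z^i\big(1-a^{\star,j}(z)\big)+\frac{(z^i)^2}{2},
\]
and the minimum is $1$-Lipschitz in $z^i$. For $u\in[-1,1]^2$ this gives
\[
f(u-\mathbf 1)-f(-\mathbf 1)=m(u)+e(u),\qquad m(u):=\Big(u_2^+,\sqrt{u_1^+}\Big),\qquad|e_i(u)|\leq4|u_i|.
\]
We will construct $X_0\in(0,\infty)^2$ and a predictable $[-1,1]^2$-valued process $U$, null when $(t,L_t)\notin\mathcal B$, such that
\begin{equation}\label{eq:X}
X_t:=X_0-\int_0^t\big(m(U_s)+e(U_s)\big)\d s-\int_0^tU_s\d L_s\quad\text{is bounded, and }X_T=0.
\end{equation}
This suffices. Indeed $Y^{y_0-X_0,q,Z^\star+U}=Y^{y_0,q,Z^\star}-X$, so $Z^\star+U\in\Zc$ and $\xi^\star=Y_T^{y_0-X_0,q,Z^\star+U}$. By Theorem \ref{th:contracts}, $a^\star(Z^\star+U)$ is an equilibrium for $\xi^\star$, with utilities $\Uc_A(y_0^i-X_0^i)<\Uc_A(y_0^i)$.

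\medskip
\emph{Step 3: a Lyapunov function.} On $(0,\infty)^2$, put
\[
\zeta(x):=7\log x_1-9\log x_2,\qquad r(x):=\log(x_1x_2),\qquad\Phi:=\zeta^2+(r^+)^3.
\]
The function $\Phi$ is $C^2$, the set $\Ks:=\{\Phi\leq1\}$ is bounded, and $\Ks_0:=\{1/2\leq\Phi\leq1,\ r\geq-1\}$ is a compact subset of $(0,\infty)^2$. The gradient $n:=\nabla\Phi(x)$ satisfies
\[
x_1n_1=14\zeta+3(r^+)^2,\qquad x_2n_2=-18\zeta+3(r^+)^2,
\]
so it has a positive coordinate at every $x\in\Ks_0$. For $u:=\lambda(-n_2,n_1)$ we have $n\cdot u=0$ and
\[
n\cdot m(u)=n_1(\lambda n_1)^++n_2\sqrt{(-\lambda n_2)^+}.
\]
If $n_1>0$, this is positive for large $\lambda>0$. If $n_2>0$, it is positive for $\lambda<0$ close to $0$. By continuity and compactness, we can choose $\lambda$ as a Borel function on $\Ks_0$ with finitely many values, so that $n\cdot m(u)\geq c_0$ for a constant $c_0>0$. Taking for $w$ a suitable multiple of $n$, we obtain bounded Borel maps $u,w:\Ks_0\to\R^2$ with
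\begin{equation}\label{eq:uw}
n\cdot u=0,\qquad n\cdot m(u)\geq c_0,\qquad n\cdot w=u^\top\nabla^2\Phi(x)u+2c_0.
\end{equation}

\emph{Step 4: one move.} Let $\Ds_\eps:=\mathrm{diag}(\eps^9,\eps^7)$, and let $0<\eps\leq\eta<1$ be small. Suppose that $X_\tau=\Ds_\eps x$ with $x\in\Ks_0$, at a stopping time $\tau\leq T-\eps^3$. With $u=u(x)$ and $w=w(x)$, set
\[
B_t:=\frac{L_t-L_\tau}{\eps},\qquad\theta_t:=\frac{t-\tau}{\eps^3},\qquad U_t:=\eps^{-1}\Ds_\eps(u+B_tw),\qquad t\in(\tau,\tau'],
\]
where $\tau'$ is the first time after $\tau$ at which $\theta+B^2=\eta$. The move lasts at most $\eps^3$, it displaces $L$ by at most $\eps$, and $|U|\leq C\eps^6\leq1$. The exponents are chosen so that $m(U_t)=\eps^{-3}\Ds_\eps m(u+B_tw)$. Moreover $|\Ds_\eps^{-1}e(U_t)|\leq C/\eps$, and It\^o's formula gives
\[
\int_\tau^tU_s\d L_s=\Ds_\eps\Big(B_tu+\frac{B_t^2-\eps\theta_t}{2}w\Big).
\]
Since $m$ is $\frac12$-H\"older on bounded sets, $|B|\leq\eta^{1/2}$ and $\theta\leq\eta$, it follows that
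\begin{equation}\label{eq:move}
\Ds_\eps^{-1}X_t=x-B_tu-\frac{B_t^2}{2}w-\theta_tm(u)+O(\eta^{5/4}),\qquad t\in[\tau,\tau'].
\end{equation}
Here and below the error terms are uniform in $x\in\Ks_0$, in $\eps\leq\eta$ and in the sample path. For small $\eta$, the point $x':=\Ds_\eps^{-1}X_{\tau'}$ is within $O(\eta^{1/2})$ of $x$, hence in a fixed compact subset of $(0,\infty)^2$. Taylor's formula and \eqref{eq:uw} give
\[
\Phi(x')=\Phi(x)-c_0B_{\tau'}^2-\theta_{\tau'}\,n\cdot m(u)+o(\eta)\leq1-c_0\eta+o(\eta).
\]
Fix $\eta$ so small that $\gamma:=c_0\eta/2\leq1/2$ and $\Phi(x')\leq1-\gamma$ almost surely, for every $\eps\leq\eta$.

\medskip
\emph{Step 5: iteration.} For $\varrho\in(0,1)$, the map $\Ds_\varrho^{-1}$ preserves $\zeta$ and increases $r$ by $\vartheta:=16\log(1/\varrho)$. Choose $\varrho$ so close to $1$ that $(1+\vartheta)^3-1\leq\gamma$. On $\Ks$, this map then increases $\Phi$ by at most $\gamma$, and leaves $\Phi$ unchanged where $r\leq-1$. It therefore sends both $\{\Phi\leq1-\gamma\}$ and $\Ks\setminus\Ks_0$ into $\Ks$.

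Let $\eps_k:=\varrho^k\eps_0$, with $\eps_0\leq\eta$ so small that $\sum_k\eps_k\leq\delta$. Start at $\tau_0:=0$ from $X_0:=\Ds_{\eps_0}\mathbf 1\in\Ds_{\eps_0}\Ks$. If $X_{\tau_k}\in\Ds_{\eps_k}\Ks_0$, make a move with $\eps=\eps_k$ and call its end $\tau_{k+1}$. Otherwise set $\tau_{k+1}:=\tau_k$. By induction, $X_{\tau_k}\in\Ds_{\eps_k}\Ks$ for all $k$.

Let $\tau_\infty:=\lim_k\tau_k$, and put $U:=0$ outside the moves. Because $\sum_k\eps_k\leq\delta$, the path $(t,L_t)$ stays in $\mathcal B$ up to $\tau_\infty$. The process $U$ is predictable and bounded, so $X$ is continuous, and $X$ is bounded by \eqref{eq:move}. Finally $X_T=X_{\tau_\infty}=\lim_kX_{\tau_k}=0$, since $\Ks$ is bounded. This proves \eqref{eq:X}.
\end{proof}

\end{document}
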